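# On the Asymptotic Validity of Randomization Tests with Varying Focal Units under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 1 of Owusu (2023) states that a randomization test for constant treatment effects under network interference is asymptotically valid whenever its statistic is consistent and converges in probability to its smallest possible value. This theorem cannot be proved at full strength, because it is false as stated. Its distributional inequality holds at each fixed threshold above the minimum, by a one-line argument. The inequality fails at the minimum, and the conclusion about size fails as well. For every level, we construct experiments that meet all the hypotheses and in which the test rejects a true null at every assignment. We then give a short proof that the unmodified test is asymptotically valid for inverse probability weighted statistics under local dependence, boundedness, and a nondegeneracy condition that cannot be dropped.

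*JEL Classification:* C12, C14

## 1 Introduction

When the units of an experiment interact, treating one of them may change the outcomes of others. Hypotheses of interest are then rarely sharp. They determine only some of the missing potential outcomes, so Fisher's randomization test cannot be applied directly.

One remedy is to condition on focal units and focal assignments for which the null becomes sharp (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Owusu (2023) instead lets the focal units change with the randomized assignment, and justifies the test through an asymptotic dominance theorem. Zhong (2024) also lets the units change, and obtains a finite-sample guarantee for a different test based on pairwise comparisons. Our aim was a simpler proof of Owusu's theorem. The theorem turns out to need correction, and we establish three results in its place.

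First, we prove the part that is true, as a finite-sample inequality. The underlying observation is the one in Owusu's proof. It also gives size control, under the original hypotheses, for a p-value computed with a fixed tolerance.

Second, we refute the remaining assertions. One counterexample uses the difference in means on a path. Another covers the three statistics recommended in Owusu's Theorem 2, under the additional assumptions of that theorem. We know of no earlier counterexample.

Third, we recover the intended conclusion under different hypotheses. The key step is that, to first order, the imputed contrast equals an independent copy of the observed contrast plus noise with conditional mean zero. The surrounding tools are established ones. Comparing limiting randomization and sampling distributions follows Wu and Ding (2021). Anderson's inequality plays a similar role in Cohen and Fogarty (2022), and dependency graphs are used for exposure estimators by Aronow and Samii (2017).

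Section 2 fixes the framework, Section 3 states the procedure and the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbb I\{\cdot\}$ for an indicator, and $\|\cdot\|$ for the maximum norm. The relation $V^*\succeq V$ means that $V^*-V$ is positive semidefinite. A graph on $[N]$ is a *dependency graph* for a family of random variables if any two disjoint subfamilies with no edge between them are independent.

## 2 Framework

### 2.1 Setup

There are $N$ units on a fixed network. The observed assignment $T\in\{0,1\}^N$ is drawn from a known design with support $\mathcal T_0$. Under assignment $t$, unit $i$ has a nonrandom potential outcome $Y_i(t)$ and an exposure $\pi_i(t)$ in a finite set. Limits are taken along a sequence of growing populations. Owusu's Theorem 1 uses three assumptions.

**Assumption 1 (First-order spillovers).** $Y_i(t)$ depends only on the treatments of $i$ and its neighbors.

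**Assumption 2 (Correct exposure mapping).** $Y_i(t)$ depends on $t$ only through the *effective treatment* $(t_i,\pi_i(t))$. We write it as $Y_i(t_i,\pi_i(t))$.

**Assumption 3 (Strict overlap).** There are $0<\eta<\zeta<1$ such that, for every $t\in\mathcal T_0$ and within every covariate cell, the treated share $\rho$ lies in $(\zeta,1-\zeta)$, and the share of units that are treated and have any given exposure lies in $(\eta,\rho-\eta)$.

### 2.2 The Testing Problem

Fix an exposure $\pi_k$ and a known number $\tau$. The null hypothesis is
$$H_0^\tau:\quad Y_i(1,\pi_k)-Y_i(0,\pi_k)=\tau\quad\text{for all }i\in[N].$$
Put $y_i=Y_i(0,\pi_k)$, and call the units in $\mathcal S(t)=\{i:\pi_i(t)=\pi_k\}$ *exposed* under $t$. Under the null, $y_i=Y_i(T)-\tau T_i$ is known for each $i\in\mathcal S(T)$. For each arm $a\in\{0,1\}$, let
$$D_{ia}(t)=\mathbb I\{t_i=a,\ \pi_i(t)=\pi_k\},\qquad p_{ia}=\mathbb E D_{ia}(T).$$

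## 3 The Testing Procedure: Randomization Inference

Let $R_a(t,t')=\sum_{i\in\mathcal S(t)}D_{ia}(t')$. With the intervals Owusu recommends, $t'$ is a *focal assignment* for $t$ if both counts lie in $[\epsilon,|\mathcal S(t)|-\epsilon]$. Since $R_0+R_1\le|\mathcal S(t)|$, the focal assignments form the set
$$\mathcal T_\epsilon(t)=\{t'\in\mathcal T_0: R_0(t,t')\ge\epsilon,\ R_1(t,t')\ge\epsilon\}.$$
We allow any $1\le\epsilon=o(N)$, including a fixed $\epsilon$.

**Procedure 1 (Owusu, 2023).**

1. Compute a statistic $z$ on the units $\mathcal S(T)$, with arms given by $T$. Call the result $Z$.
2. Given $T$, let $T^*$ follow the design conditioned on $\mathcal T_\epsilon(T)$.
3. Compute $z$ on the *focal units* $\mathcal S(T)\cap\mathcal S(T^*)$, with arms given by $T^*$ and outcomes imputed under the null. Call the result $Z^*$.
4. Reject if $\mathrm{pval}(T)\le\alpha$, where $\mathrm{pval}(t)=\Pr(Z^*\ge Z\mid T=t)$.

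If $\mathcal T_\epsilon(T)$ is empty, let $T^*$ follow the design. An undefined statistic may be assigned any value in its range. None of our results depends on these conventions.

The statistics we consider are built from
$$\hat\mu_a=\frac1N\sum_i w_{ia}y_i,\qquad \hat F_a(y)=\frac1N\sum_i w_{ia}\mathbb I\{y_i\le y\},\qquad \hat\sigma_a^2=\frac{1}{N(N-1)}\sum_{i\ne j}w_{ija}\frac{(y_i-y_j)^2}{2}.$$
The *Horvitz–Thompson* weights for $Z$ and $Z^*$ are, respectively,
$$w_{ia}=\frac{D_{ia}(T)}{p_{ia}}\qquad\text{and}\qquad w_{ia}=\frac{\mathbb I\{i\in\mathcal S(T)\}}{\Pr(i\in\mathcal S(T))}\cdot\frac{D_{ia}(T^*)}{\Pr(D_{ia}(T^*)=1\mid T)}.$$
The second formula applies Owusu's product of inclusion probabilities to each arm. The pair weight $w_{ija}$ is given by the same formulas with each event required of both $i$ and $j$, and with $0/0=0$. The *Hájek* versions replace $N$ and $N(N-1)$ by the corresponding sums of weights. The *uniform* versions are the Hájek versions with every nonzero weight set to one.

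The four statistics are
$$z_{DM}=|\hat\mu_1-\hat\mu_0|,\qquad z_{SK}=\sup_y|\hat F_1(y)-\hat F_0(y)|,$$
$$z_{AR}=\frac{|\hat\sigma_1^2-\hat\sigma_0^2|}{\hat\sigma_0^2},\qquad z_{MR}=\max\Big\{\frac{\hat\sigma_1^2}{\hat\sigma_0^2},\frac{\hat\sigma_0^2}{\hat\sigma_1^2}\Big\}.$$
The minimum value $\underline z$ is $1$ for $z_{MR}$ and $0$ for the others. Write $F_N(x)=\Pr(Z\le x)$ and $G_N(x\mid t)=\Pr(Z^*\le x\mid T=t)$.

**Claim (Owusu, 2023, Theorem 1).** *Let Assumptions 1–3 and $H_0^\tau$ hold. Let $z$ be a consistent nonnegative statistic with support $[\underline z,\infty)$, and suppose that $Z=\underline z+o_p(1)$. Then:*

*(a) for every $x\ge\underline z$, $G_N(x\mid t)\le F_N(x)$ in the limit $N\to\infty$;*

*(b) for every $\alpha\in(0,1)$, $\limsup_N\Pr(\mathrm{pval}(T)\le\alpha)\le\alpha$.*

Since $\mathcal T_0$ is finite, "support" here refers to the values $z$ can take as a function of the data, as in Owusu's own applications of the Claim.

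Owusu's Theorem 2 asserts (a) and (b) for $z_{AR}$, $z_{MR}$ and $z_{SK}$ under the following *additional conditions*:

- Outcomes are bounded, and their population variances are bounded away from zero.
- Any two units share any given effective treatment with probability bounded away from zero.
- For all but $o(N^4)$ pairs of pairs of units, the effective treatments of the first pair are independent of those of the second. This is his Assumption 5, read as his accompanying text explains it.

### 3.1 Dominance at Fixed Thresholds

For a tolerance $\delta>0$, define $\mathrm{pval}_\delta(t)=\Pr(Z^*\ge Z-\delta\mid T=t)$.

**Theorem 1 (Dominance above the minimum).** *Let $z\ge\underline z$ be any statistic. For all $N$, $\delta>0$, $t\in\mathcal T_0$, $x\ge\underline z+\delta$ and $\alpha\in(0,1)$,*
$$G_N(x\mid t)-F_N(x)\le\Pr(Z>\underline z+\delta),\qquad \Pr(\mathrm{pval}_\delta(T)\le\alpha)\le\Pr(Z>\underline z+\delta).$$

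Under the hypotheses of the Claim, the right-hand sides tend to zero. Part (a) therefore holds at every fixed $x>\underline z$, uniformly in $t$. Part (b) holds for $\mathrm{pval}_\delta$, at the cost of never rejecting when $Z$ is within $\delta$ of its minimum.

Theorem 1 does not give (b) for Procedure 1. That procedure uses the threshold $Z$, which lies below every fixed $x>\underline z$ with probability tending to one. This is the gap in the original proof. Indeed, replacing $z$ by $\underline z+c_N(z-\underline z)$ with $c_N>0$ leaves the p-value unchanged, yet forces $Z\to\underline z$ if $c_N$ decreases fast enough. The convergence hypothesis alone thus places no restriction on the test.

### 3.2 Failure of Size Control

Both examples have $n$ groups of fixed size, randomized independently, with $n\to\infty$. The integer $q\ge10$ is fixed. There is one covariate cell, exposures are binary, $\pi_k=1$ and $\tau=0$. We set $Y_i(t)=y_i$ for every $t$, so treatment has no effect of any kind.

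**Example 1 (A path).** The network is a path on $N=2qn$ units. Split it into consecutive pairs, with $q$ pairs in each group. A unit's exposure is the treatment of its partner.

In each group, select two distinct pairs uniformly at random, in order. Treat both members of the first and one uniformly chosen member of the second. Treat no other unit. Set $y_i=j$ on the $j$th pair of group 1, and $y_i=0$ in all other groups.

**Example 2 (A two-stage design).** Each group consists of $q$ blocks of eight units, so $N=8qn$. The design is of the type studied by Hudgens and Halloran (2008). In each group, three uniformly chosen blocks are declared *high*. Independently across blocks, treat four uniformly chosen units in each high block and two in each other block.

A unit is exposed if at least three other members of its block are treated, which happens exactly when its block is high. In group 1, one unit of each block has $y_i=1$. In groups $3,6,9,\dots$, every unit has $y_i=1$. All other outcomes are zero.

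Example 2 does not depend on the network. A path meets Owusu's acyclicity requirement. Making each block a clique instead turns the exposure into a threshold on the number of treated neighbors.

**Theorem 2 (Rejection at every assignment).** *Fix $\alpha\in(0,1)$ and $q>9/\alpha$. Take Example 1 with $z_{DM}$, or Example 2 with any of the four statistics, under any of the three weightings. Then Assumptions 1–3 and $H_0^\tau$ hold, the statistic is consistent, and $Z=\underline z+O(1/N)$. Example 2 also satisfies the additional conditions. Nevertheless, for all large $n$ and every $t\in\mathcal T_0$,*
$$F_N(\underline z)=0,\qquad G_N(\underline z\mid t)>1-\alpha,\qquad \mathrm{pval}(t)<\alpha.$$

Theorem 2 refutes part (a) of the Claim at $x=\underline z$, part (b) at every level, and Owusu's Theorem 2. In both examples, the difference between the arms comes from a few units in group 1. The observed sample always contains such units, while the focal sample usually loses all of them.

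Owusu also requires $\phi_t=\Pr(t\in\mathcal T_\epsilon(T))$ to lie in $(0,1)$, and proposes weighting the terms of the p-value by $1/\phi_t$. The proof shows that the examples meet this requirement and that this weighting does not change the conclusion.

### 3.3 Validity under Local Dependence

To obtain (b), we compare $Z$ and $Z^*$ on the scale at which they fluctuate.

**Assumption 4 (Local dependence and boundedness).** Uniformly in $N$, the effective treatments have a dependency graph of bounded degree, the $y_i$ are bounded, and $p_{ia}\ge c>0$ for all $i$ and $a$.

Such a graph exists, for instance, when treatments are independent, the network has bounded degree, and exposures depend only on neighbors. It suffices to join units at distance at most two. Define
$$\xi_i(t)=\frac{D_{i1}(t)}{p_{i1}}-\frac{D_{i0}(t)}{p_{i0}},\qquad \lambda_i=\frac{\mathbb I\{i\in\mathcal S(T)\}}{\Pr(i\in\mathcal S(T))}.$$

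**Definition 1.** A statistic is *asymptotically linear* if there are a fixed dimension $d$ and nonrandom, uniformly bounded vectors $\psi_i\in\mathbb R^d$, which may depend on $N$, such that
$$\sqrt N(Z-\underline z)=\|L(T)\|+o_p(1),\qquad \sqrt N(Z^*-\underline z)=\|L^*(T^*)\|+o_p(1),\tag{1}$$
where
$$L(t)=\frac1{\sqrt N}\sum_i\psi_i\xi_i(t),\qquad L^*(t)=\frac1{\sqrt N}\sum_i\psi_i\lambda_i\xi_i(t).$$
It is *nondegenerate* if, in addition, $\liminf_N\mathbb E\|L(T)\|^2>0$.

**Theorem 3 (Asymptotic validity).** *Let Assumptions 2 and 4 and $H_0^\tau$ hold. For any nondegenerate asymptotically linear statistic and every $\alpha\in(0,1)$,*
$$\limsup_{N\to\infty}\Pr(\mathrm{pval}(T)\le\alpha)\le\alpha.$$

The reason is that each $\lambda_i$ has mean one. Inserting these factors can only enlarge the covariance, and a larger Gaussian covariance gives a larger critical value. The next result verifies the hypotheses for the statistics above.

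**Corollary 1 (Specific statistics).** *Let Assumptions 2 and 4 and $H_0^\tau$ hold. For $z_{AR}$ and $z_{MR}$, suppose that the population variance of the $y_i$ is bounded away from zero. For $z_{SK}$, suppose that the $y_i$ take a bounded number of values.*

*(i) With Horvitz–Thompson or Hájek weights, all four statistics are asymptotically linear.*

*(ii) Suppose also that treatments are independent and that no unit's exposure depends on its own treatment. Then the Horvitz–Thompson versions of $z_{AR}$, $z_{MR}$ and $z_{SK}$ are nondegenerate, so Procedure 1 is asymptotically valid with them at every level.*

Example 2 satisfies every hypothesis of part (i). Nondegeneracy therefore cannot be removed from Theorem 3.

## 4 Conclusion

Convergence of a statistic to its minimum gives dominance at fixed thresholds, but it does not control the size of Procedure 1. In regular, locally dependent experiments, size is controlled because the weighted selection of focal units adds variance. We have not established validity under complete randomization of the whole population, for uniform weights, or for $z_{SK}$ with an unbounded number of outcome values.

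## Appendix: Lemmas and Main Proofs

We use two published results, both only for Theorem 3.

**Lemma 1 (Baldi and Rinott, 1989).** *Let $X_1,\dots,X_N$ be centered and bounded in absolute value by $B$, with a dependency graph of degree at most $D$, where $D\ge1$. Suppose $\sigma^2=\operatorname{Var}\sum_iX_i>0$. The Kolmogorov distance between the law of $\sum_iX_i/\sigma$ and the standard normal law is at most a universal constant times $(ND^2B^3/\sigma^3)^{1/2}$.*

Consequently, for uniformly bounded centered vectors with a dependency graph of bounded degree, $N^{-1/2}\sum_iX_i$ converges in law to $\mathcal N(0,V)$ whenever its covariance converges to $V$. This follows from the Cramér–Wold device, with Chebyshev's inequality in directions of zero limiting variance.

**Lemma 2 (Anderson, 1955).** *If $W\sim\mathcal N(0,V)$ and $W^*\sim\mathcal N(0,V^*)$ with $V^*\succeq V$, then $\Pr(W^*\in K)\le\Pr(W\in K)$ for every closed convex set $K=-K$.*

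Throughout, $T'$ is an independent copy of $T$, and $\kappa(t)=\Pr(T'\notin\mathcal T_\epsilon(t))$. We take $T^*=T'$ when $T'\in\mathcal T_\epsilon(T)$, and otherwise draw $T^*$ afresh as in Procedure 1. This gives $T^*$ the required conditional law.

**Lemma 3.** *Under Assumption 4, $\Pr(T^*\ne T')\le\mathbb E\kappa(T)=O(1/N)$.*

*Proof.* The count $R_a(T,T')$ is a sum of $N$ indicators. Each has mean $(p_{i0}+p_{i1})p_{ia}\ge2c^2$ and is independent of all but a bounded number of the others. The sum thus has mean at least $2c^2N$ and variance $O(N)$. Since $\epsilon=o(N)$, Chebyshev's inequality gives $\Pr(R_a(T,T')<\epsilon)=O(1/N)$ for both arms. ∎

### Proof of Theorem 1

We have $G_N(x\mid t)-F_N(x)\le1-F_N(\underline z+\delta)$, which is the first inequality. If $Z\le\underline z+\delta$, then $Z^*\ge\underline z\ge Z-\delta$, so $\mathrm{pval}_\delta(T)=1$. This gives the second. ∎

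### Proof of Theorem 2

**Step 1: The hypotheses hold.** Outcomes do not depend on the assignment, which gives Assumptions 1 and 2 and the null. The shares of control units, exposed treated units and unexposed treated units are positive constants, which gives Assumption 3.

Arm $a$ always contains the same number $M_a$ of exposed units, and $p_{ia}=M_a/N$. Here $(M_0,M_1)=(n,2n)$ in Example 1, and $M_0=M_1=M:=12n$ in Example 2. Since groups are independent and of fixed size, Assumption 4 holds too.

All three weightings therefore give the same observed $\hat\mu_a$ and $\hat F_a$. These are unbiased averages over $n$ independent groups, and hence are consistent for any bounded outcomes.

In Example 2, each group has at least two blocks of each kind, and each block has at least two units in each arm. Any two units thus share any given effective treatment with probability bounded below. Independence across groups gives the condition on pairs of pairs, and the population variance tends to $2/9$. So the additional conditions hold.

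In that example, the observed pair weights are bounded, and sampled pairs from different groups have weight $(N/M)^2$. The sum of the pair weights is nonrandom and so equals its mean $N(N-1)$. The Horvitz–Thompson and Hájek variances therefore coincide. For any bounded outcomes, they differ from the ordinary sample variance by $O(1/n)$, so all three are consistent.

**Step 2: For large $n$, $0<Z-\underline z=O(1/n)$ at every assignment.** In Example 1, let $j\ne j'$ index the two selected pairs of group 1. Then $\hat\mu_1=j/n$ and $\hat\mu_0=j'/n$, so $1/n\le Z\le q/n$.

In Example 2, exactly three exposed units of group 1 have outcome one, and they cannot be divided equally between the arms. Every other group contributes equally to both arms. Hence
$$z_{DM}=z_{SK}=|\hat\mu_1-\hat\mu_0|\in\{1/M,\,3/M\},\qquad \hat\mu_a=1/3+O(1/n).$$
Arm $a$ has $M^2\hat\mu_a(1-\hat\mu_a)$ unordered pairs of exposed units with different outcomes. Such a pair lies within one group only if that group is group 1, which accounts for a bounded number of pairs. Thus
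$$\hat\sigma_a^2=b_n\hat\mu_a(1-\hat\mu_a)+O(n^{-2}),$$
where $b_n=M/(M-1)$ for uniform weights and $b_n=N/(N-1)$ otherwise. Uniformly over assignments, $\hat\sigma_a^2\to2/9$ and
$$\hat\sigma_1^2-\hat\sigma_0^2=b_n(\hat\mu_1-\hat\mu_0)(1-\hat\mu_0-\hat\mu_1)+O(n^{-2})$$
has absolute value of exact order $1/n$. This proves the assertion for $z_{AR}$ and $z_{MR}$.

**Step 3: Almost all assignments are focal.** Any assignment can be carried to any other by a relabeling of units that preserves the groups and the partition into pairs or blocks. Such relabelings preserve the design and the exposure rule. The design is therefore uniform on $\mathcal T_0$, and for every $t$,
$$1-\kappa(t)=\phi_t=\phi:=\Pr(T'\in\mathcal T_\epsilon(T)).$$
Lemma 3 gives $\phi\to1$. Also $\phi<1$, since $q\ge6$ allows $\mathcal S(T)$ and $\mathcal S(T')$ to be disjoint.

**Step 4: The imputed statistic usually equals $\underline z$.** Fix $T=t$, and let $U=\mathcal S(t)\cap\mathcal S(T')$.

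In Example 1, $\mathcal S(t)$ has three units in group 1, each exposed under $T'$ with probability $3/(2q)$. So $U$ meets group 1 with probability at most $9/(2q)$. If $T'$ is focal and $U$ misses group 1, every focal outcome is zero and $Z^*=0$.

In Example 2, $\mathcal S(t)$ has three blocks in group 1, each high under $T'$ with probability $3/q$. So $U$ meets group 1 with probability at most $9/q$. Suppose that $T'$ is focal and $U$ misses group 1. Then $U$ is a union of blocks, each with a constant outcome and four units in each arm.

Whether an assignment is focal depends only on its set of high blocks. Conditioning on $\mathcal T_\epsilon(t)$ therefore leaves the randomization within blocks unchanged. It follows that the nonzero unit and pair weights depend only on the blocks involved, and not on the arm. The two arms thus give identical estimates.

Their common variance estimate is positive if $U$ contains both outcome values. This has probability $1-o(1)$, uniformly in $t$, because the groups meet $U$ independently with a fixed positive probability. In that case all four statistics equal $\underline z$.

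**Step 5: Conclusion.** By Steps 3 and 4, for all large $n$ and every $t$,
$$\Pr(Z^*>\underline z\mid T=t)\le\frac{9/q+o(1)}{\phi}<\alpha.$$
The left side equals $1-G_N(\underline z\mid t)$. By Step 2, it is at least $\mathrm{pval}(t)$, and $F_N(\underline z)=0$. Weighting the p-value by $1/\phi_t$ multiplies it by at most $1/\phi\to1$, so the strict inequality persists. ∎

### Proof of Theorem 3

By Lemma 3, we may replace $L^*(T^*)$ by $L^*(T')$ in (1).

**Step 1: Comparing covariances.** Let $V_N=\operatorname{Cov}L(T)$ and $V_N^*=\operatorname{Cov}(L^*(T')\mid T)$. Since $\mathbb E\xi_i(T')=0$ and $\mathbb E\lambda_i=1$, independence of $T$ and $T'$ gives
$$\mathbb E[L^*(T')\mid T]=0,\qquad \mathbb E[L^*(T')\mid T']=L(T').$$
Applying the law of total covariance to each identity yields
$$\mathbb EV_N^*=\operatorname{Cov}L^*(T')\succeq V_N.\tag{2}$$
Moreover,
$$V_N^*=\frac1N\sum_{i,j}\psi_i\psi_j^\top\lambda_i\lambda_j\operatorname{Cov}\big(\xi_i(T'),\xi_j(T')\big).$$
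Only the $O(N)$ terms with $i$ and $j$ equal or adjacent in the dependency graph can be nonzero. Each is bounded and independent of all but $O(1)$ of the others. Hence $V_N^*$ is bounded and its entries have variance $O(1/N)$.

**Step 2: Passing to the limit.** Choose a subsequence along which the rejection probability tends to its limit superior, $V_N\to V$, and $\mathbb EV_N^*\to V^*$. Then $V_N^*\to V^*$ in probability. We have $V^*\succeq V$ by (2), and $V\ne0$ by nondegeneracy.

Let $W\sim\mathcal N(0,V)$ and $W^*\sim\mathcal N(0,V^*)$. Their norms have no atoms, because each coordinate is either identically zero or atomless, and at least one is atomless. Lemma 1 and (1) give $\sqrt N(Z-\underline z)\to\|W\|$ in law.

There are sets of assignments, with probability tending to one, on which $V_N^*\to V^*$ uniformly. For any sequence $t_N$ from these sets, Lemma 1 shows that the law of $L^*(T')$ given $T=t_N$ converges to that of $W^*$. By Markov's inequality, the remainder in (1) is also negligible conditionally on $T$, in probability. Thus, for each $x>0$,
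$$\Pr\big(\sqrt N(Z^*-\underline z)\ge x\mid T\big)\xrightarrow{p}\Pr(\|W^*\|>x)\ge\Pr(\|W\|>x),\tag{3}$$
where the inequality is Lemma 2.

**Step 3: Bounding the size.** Take $\beta\in(\alpha,1)$, and choose $x>0$ with $\Pr(\|W\|>x)=\beta$. If $\sqrt N(Z-\underline z)\le x$, then $\mathrm{pval}(T)$ is at least the left side of (3), which exceeds $\alpha$ with probability tending to one. Therefore
$$\Pr(\mathrm{pval}(T)\le\alpha)\le\Pr\big(\sqrt N(Z-\underline z)>x\big)+o(1)\to\beta.$$
Letting $\beta\downarrow\alpha$ completes the proof. ∎

### Proof of Corollary 1

**(i)** We treat $Z$ and $Z^*$ together. Put $v_{ia}=D_{ia}(T)/p_{ia}$ for the former and $v_{ia}=\lambda_iD_{ia}(T')/p_{ia}$ for the latter. Then $v_{i1}-v_{i0}$ equals $\xi_i(T)$ or $\lambda_i\xi_i(T')$, respectively. The $v_{ia}$ are bounded, have mean one, and inherit the dependency graph. For bounded nonrandom $g_i$ with average $\bar g$, Chebyshev's inequality gives
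$$\frac1N\sum_iv_{ia}g_i=\bar g+O_p(N^{-1/2}).\tag{4}$$

Conditioning on $\mathcal T_\epsilon(T)$ changes any probability by at most $\kappa(T)=O_p(1/N)$, and $T^*=T'$ with probability tending to one. Hence $w_{ia}=v_{ia}+O_p(1/N)$ uniformly in $i$. Likewise, $w_{ija}=v_{ia}v_{ja}+O_p(1/N)$ uniformly over distinct $i,j$ that are not adjacent in the dependency graph. The $O(N)$ adjacent pairs have $\mathbb Ew_{ija}\le1$. So, for bounded $f_{ij}$,
$$\frac1{N(N-1)}\sum_{i\ne j}w_{ija}f_{ij}=\frac1{N^2}\sum_{i,j}v_{ia}v_{ja}f_{ij}+O_p(1/N).\tag{5}$$

Each of $z_{DM}$ and $z_{SK}$ is the norm of a difference of weighted means of bounded vectors $g_i$. For $z_{DM}$, take $g_i=y_i$. For $z_{SK}$, take $g_i=(\mathbb I\{y_i\le x_r\})_{r\le d}$, where $x_1\le\dots\le x_d$ list the outcome values. With Horvitz–Thompson weights, (1) holds with $\psi_i=g_i$. With Hájek weights, (4) shows that the weighted mean in arm $a$ is
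$$\bar g+\frac1N\sum_iv_{ia}(g_i-\bar g)+O_p(1/N),$$
so (1) holds with $\psi_i=g_i-\bar g$.

For the variances, let $u_i=y_i-\bar y$, $s^2=N^{-1}\sum_iu_i^2$, and $m_{ra}=N^{-1}\sum_iv_{ia}u_i^r$. By (4),
$$(m_{0a},m_{1a},m_{2a})=(1,0,s^2)+O_p(N^{-1/2}).$$
By (5), up to $O_p(1/N)$, the Horvitz–Thompson variance is $m_{0a}m_{2a}-m_{1a}^2$, and the Hájek variance is this quantity divided by $m_{0a}^2$. Expanding gives
$$\hat\sigma_a^2=m_{2a}\pm s^2(m_{0a}-1)+O_p(1/N),$$
with the plus sign for Horvitz–Thompson and the minus sign for Hájek. Thus
$$\hat\sigma_1^2-\hat\sigma_0^2=\frac1N\sum_i(u_i^2\pm s^2)(v_{i1}-v_{i0})+O_p(1/N).$$
Both $z_{AR}$ and $z_{MR}-1$ equal $|\hat\sigma_1^2-\hat\sigma_0^2|$ divided by $s^2+O_p(N^{-1/2})$. So (1) holds with $\psi_i=u_i^2/s^2\pm1$.

**(ii)** Let $\rho_i=\Pr(T_i=1)$ and $\chi_i=(T_i-\rho_i)/(\rho_i(1-\rho_i))$. Then $\xi_i(T)=\lambda_i\chi_i$. The variable $\chi_i$ is centered and independent of the other treatments, which determine $\lambda_i$. Consequently, $\mathbb E[\xi_i(T)\chi_j]=\mathbb E[\chi_i\chi_j]$ for all $i,j$. For any real numbers $h_i$, the Cauchy–Schwarz inequality now gives
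$$\operatorname{Var}\sum_ih_i\xi_i(T)\ge\operatorname{Var}\sum_ih_i\chi_i=\sum_i\frac{h_i^2}{\rho_i(1-\rho_i)}\ge4\sum_ih_i^2.$$
For $z_{AR}$ and $z_{MR}$, we have $\psi_i=u_i^2/s^2+1\ge1$. For $z_{SK}$, the last coordinate of every $\psi_i$ equals one. In each case $\mathbb E\|L(T)\|^2\ge4$, and Theorem 3 applies. ∎
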